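# Stepwise Estimation of High Dimensional Generalized Linear Models at the Minimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stepwise regression returns a short list of predictors together with estimates of their effects. For generalized linear models with $p$ bounded predictors, Pijyan, Zheng, Hong and Li established its consistency when $q\log p=o(n^{1/3})$, where $q$ bounds the number $s$ of signals. We study a stabilized stepwise procedure that does not use $s$. It has squared error $O\{s\log(ep/s)/n\}$ and selects $O(s)$ variables, with no assumption of partial orthogonality, minimum signal strength or bounded sparse eigenvalues from above. It is therefore consistent whenever $s\log(ep/s)=o(n)$, which is necessary for any estimator. This range includes sample sizes at which sparse sample Gram matrices are singular. For strong signals the squared error falls to the oracle order $s/n$. We also show that the original procedure can miss every signal in this range.

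**Keywords:** bounded predictors; estimation consistency; generalized linear models; minimax rate; stepwise regression

## 1. Introduction

Biomedical studies often record far more candidate risk factors than patients. Many such predictors, including genotypes and indicators, are bounded but dependent in unknown ways. It is natural to ask how many observations are needed to estimate $s$ nonzero effects among $p$ predictors of this kind, and whether stepwise regression can work with that many.

Forward selection in high dimensional linear models was analyzed in [1,2]. For generalized linear models (GLMs), Pijyan et al. [3] followed a forward stage with a backward stage and called the result STEPWISE. Their Theorem 5 gives consistency, with squared error $O(q^2\log p/n)$, when $s\le q$ and $q\log p=o(n^{1/3})$. It also assumes bounded $L_1$-norms of all least false parameters, a signal strength condition and a relaxed partial orthogonality condition. Under restricted curvature conditions on the sample, greedy and splicing methods have sharper guarantees [4–7]. The squared error $s\log(ep/s)/n$ is attained under such conditions by penalized exhaustive search [8] and, in linear models, by Slope [9].

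These curvature conditions have a cost. They hold with about $s\log p$ observations when all linear combinations of the predictors are sub-Gaussian [10], but bounded coordinates do not imply this. With bounded coordinates, the usual localization of a GLM likelihood takes about $s^2\log p$ observations; see [11]. For linear models, about $s\log^2s\log p$ suffice [12]. Some loss is unavoidable: for Walsh–Hadamard predictors and, say, $s=\sqrt p$, the design matrix has an $s$-sparse null vector with high probability when $n\le cs\log s\log p$ [13]. Thus no argument based on uniform sparse eigenvalues of the sample can reach $n\asymp s\log(ep/s)$.

Two lines of work avoid such eigenvalues. Candès and Plan [14] treat linear models from about $s\log p$ observations, with additional logarithmic factors in the error. The closest results are for multistage stochastic approximation [15,16]. In particular, [16] obtains squared error of order $s\log p/n$ with bounded regressors and a strongly monotone link. In their basic form these methods are tuned with $s$, and their bounds do not improve for strong signals.

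We show that a stabilized form of STEPWISE attains the rate $s\log(ep/s)/n$ throughout the range in which consistent estimation is possible. Relative to [3], this improves the rate and the sample size to their optimal orders and removes the three further assumptions listed above. Relative to [4–9], no sample eigenvalue condition is needed. Relative to [14–16], the logarithm is optimal and is attained without knowing $s$. We also obtain the oracle rate for strong signals and a bound on the number of selection errors.

Several ingredients are borrowed. Alternating additions and deletions at two thresholds is due to Zhang [4]. Restarting on growing samples follows [15,16], and shrinking toward the previous fit is a proximal step, as in [17]. Building an approximate dual certificate from unused observations comes from the golfing scheme [14,18]. Our main observation is that, after such shrinkage, the stepwise fit needs the sample to identify only *one direction*, the error of the previous fit.

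## 2. Method

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in\mathbb R^p$ may include an intercept and $2\le n\le p$. The canonical GLM has conditional density
$$\exp\{Y\mathbf X^{\mathrm T}\beta_*-b(\mathbf X^{\mathrm T}\beta_*)+\mathcal A(Y)\}.$$
Put $\mu=b'$ and $\epsilon=Y-\mu(\mathbf X^{\mathrm T}\beta_*)$, so that $E(\epsilon\mid\mathbf X)=0$. Let $\mathcal M$ be the support of $\beta_*$ and $s=|\mathcal M|\ge1$. Write
$$L_k=\log(ep/k),\qquad L=L_s,$$
and let $\mathbb E_m$ denote the average over the first $m$ observations.

We are given a bound $K\ge1$ on $\|\beta_*\|$, the Euclidean norm, and a closed interval $I$ containing the true linear predictor. Let $\tilde b$ equal $b$ on $I$, continued beyond each finite endpoint by its second order Taylor polynomial there. This device is familiar from empirical likelihood [19]. For the normal model, $I=\mathbb R$ and $\tilde b=b$.

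Fix tuning constants $\tau\in(0,1]$ and $\eta>0$. Given a sample size $m$ and a vector $a$, called the *anchor*, define
$$Q(\beta)=\mathbb E_m\{\tilde b(\mathbf X^{\mathrm T}\beta)-Y\mathbf X^{\mathrm T}\beta\}+\frac\tau2\|\beta-a\|^2 .$$
Let $Q_S$ be the minimum of $Q$ over vectors supported in $S$. We use a version of the extended BIC [20]:
$$\mathrm{EBIC}_\eta(S)=Q_S+\frac\eta m\sum_{k=1}^{|S|}L_k .$$
A *round* starts from $S=\emptyset$ and alternates the following stages until neither changes $S$.

**Forward stage:** Starting at $S$, repeatedly add the variable that lowers the minimized $Q$ most, for $\min(n,p-|S|)$ steps. Replace $S$ by the first minimizer of $\mathrm{EBIC}_{2\eta}$ along this path, including $S$ itself.

**Backward stage:** Delete the variable whose removal raises $Q_S$ least, provided that this strictly lowers $\mathrm{EBIC}_\eta$. Repeat while possible.

Deletions lower $\mathrm{EBIC}_\eta$, and accepted additions lower it by at least $\eta/m$ per variable. A round therefore ends after at most $m\{Q(0)-\min Q\}/\eta$ accepted additions.

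**Anchoring:** Let $T=\lceil\log_2n\rceil$, $n_t=\lceil2^{t-T}n\rceil$ and $a_0=0$. For $t=1,\dots,T$, run a round with $m=n_t$ and $a=a_{t-1}$. Denote the resulting model and fit by $S_t$ and $\tilde\beta_t$. Let $a_t$ be the projection of $\tilde\beta_t$ onto the Euclidean ball of radius $K$. The output of *anchored STEPWISE* is
$$\hat{\mathcal M}=S_T,\qquad\hat\beta=a_T .$$
The last round uses all the data. Since $n_{t-1}=\lceil n_t/2\rceil$, at least a third of the observations in each round are independent of its anchor.

## 3. Theoretical Properties

Write $\|v\|_m^2=\mathbb E_m(\mathbf X^{\mathrm T}v)^2$ and $H=K^3+1$. For round $t$, put $\lambda_t=\eta L/n_t$ and $\xi^{(t)}=\mathbb E_{n_t}(\epsilon\mathbf X)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $K$. The following conditions hold throughout this section.

1. $\|\beta_*\|\le K$, and $\mathbf X^{\mathrm T}\beta_*\in I$ almost surely.
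2. $\|\mathbf X\|_\infty\le K$.
3. $E(|\epsilon|^l\mid\mathbf X)\le l!K^l$ for all integers $l\ge2$.
4. $b''$ is continuous and $K^{-1}\le b''\le K$ on $I$.
5. $E(\mathbf X^{\mathrm T}v)^2\ge K^{-1}\|v\|^2$ for every $v$ with at most $q$ nonzero entries. The integer $q$ may exceed $p$.

These follow from Conditions (1)–(5) of [3] after enlarging $K$. In particular, Condition (3) is automatic in an exponential family when $I$ is a compact subset of the interior of the natural parameter space. Condition (1) concerns only the true parameter and allows $\|\beta_*\|_1$ of order $\sqrt s$. Condition (5) is one-sided, so it covers equicorrelated predictors.

The first two theorems describe the model at which a round ends.

**Theorem 1.** *If $s\le n$, the objective of round $t$ satisfies*
$$Q(\tilde\beta_t)\le Q(\beta_*)+8H\tau^{-1}\lambda_t|\mathcal M\setminus S_t| .$$

Thus the forward stage leaves an excess proportional to the number of false negatives. The backward stage ties the number of false positives to the estimation error.

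**Theorem 2.** *With $f=|S_t\setminus\mathcal M|$,*
$$\eta fL_{s+f}/n_t\le H\|\tilde\beta_t-\beta_*\|^2/2 .$$

The next result replaces the sample eigenvalue condition.

**Theorem 3.** *Fix $t$, and let $m=n_t$ and $d=a_{t-1}-\beta_*$. There is $C_0=C_0(K)\ge1$ such that, with probability at least $1-2e^{-2L}$,*
$$d^{\mathrm T}v\le C_0\|d\|\left\{\|v\|_m+\left(\sqrt{kL/m}+\sqrt{k/q}\right)\|v\|\right\}$$
*for all $k\ge s$ and all $v$ with at most $k$ nonzero entries.*

The sample may have sparse null vectors, but Theorem 3 says that they are almost orthogonal to the error of the anchor. The ridge term discourages movement along them, while the likelihood corrects the anchor. Each round therefore contracts the error.

To quantify this, fix any $\gamma\ge1$ and define the effective number of weak signals,
$$w(\lambda)=\sum_{j\in\mathcal M}\min\{1,\lambda/\beta_{*j}^2\}^{\gamma}\le s .$$
Put $\Delta_t=\|\xi^{(t)}_{\mathcal M}\|^2+s/n_t+\lambda_tw(\lambda_t)$.

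**Theorem 4.** *There is $\tau_0=\tau_0(K,\gamma)>0$ with the following property. For each $\tau\le\tau_0$ there are $\eta_0,C_1,C_2$, depending only on $(K,\gamma,\tau)$, such that if*
$$\eta\ge\eta_0,\qquad q\ge C_1s,\qquad n\ge\eta sL,$$
*then, with probability at least $1-C(s/p)^{1/3}$, every round with $s\lambda_t\le1$ satisfies*
$$\|\tilde\beta_t-\beta_*\|^2\le2^{-\gamma-2}\|a_{t-1}-\beta_*\|^2+C_2\Delta_t,\tag{1}$$
$$\|\tilde\beta_t-\beta_*\|^2\le C_2s\lambda_t,\qquad|S_t\cup\mathcal M|\le C_2s .\tag{2}$$

Nothing is required of the earlier rounds, whose samples are too small. This is why $s$ need not be known. Iterating (1) gives the main result.

**Theorem 5.** *Under the conditions of Theorem 4, there are a constant $C_3=C_3(K,\gamma,\tau,\eta)$ and a random variable $Z\ge0$ with $EZ\le1$ such that, with probability at least $1-C(s/p)^{1/3}$,*
$$\|\hat\beta-\beta_*\|^2\le C_3\frac{s\log(ep/s)}n,\qquad|\hat{\mathcal M}|\le C_3s,\tag{3}$$
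$$n\|\hat\beta-\beta_*\|^2+L\,|\hat{\mathcal M}\triangle\mathcal M|\le C_3\{sZ+L\,w(L/n)\}.\tag{4}$$
*In particular, let $K,\gamma,\tau,\eta$ be fixed and $s\log(ep/s)=o(n)$. Then $\|\hat\beta-\beta_*\|\to0$ in probability. Moreover, with $\beta_{\min}=\min_{j\in\mathcal M}|\beta_{*j}|$:*

*(a) if $n\beta_{\min}^2/L\to\infty$, then $|\hat{\mathcal M}\triangle\mathcal M|=o_p(s)$;*

*(b) if $n\beta_{\min}^2\ge L^{1+1/\gamma}$, then $\|\hat\beta-\beta_*\|^2=O_p(s/n)$;*

*(c) if $n\beta_{\min}^2>C_3sL$, then $P(\mathcal M\subseteq\hat{\mathcal M})\to1$.*

To compare with [3], apply its Condition (6) to $S=\mathcal M\setminus\{j\}$. The least false parameter on $S$ fits at least as well as $\beta_*$ with its $j$th entry deleted. Hence the quantity $D_S$ in that condition is $O(|\beta_{*j}|)$. The assumptions of [3] therefore give $n\beta_{\min}^2\gg\sqrt{nq\log p}$ and $L^3=o(n)$. Parts (b), with $\gamma=2$, and (c) both apply. Under those assumptions, our procedure has both conclusions of Theorem 5 of [3], with squared error $s/n$ in place of $q^2\log p/n$.

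## 4. Examples

The first example shows that (3) cannot be improved.

**Example 1.** For a set $A$ of size $s$, let $\beta_*=\delta\mathbf 1_A/\sqrt s$. Let $\mathbf X$ be uniform on $\{-1,1\}^p$, conditioned on $|\mathbf X^{\mathrm T}\beta_*|\le1$.

**Theorem 6.** *Consider the normal, binary or Poisson model with $I=[-1,1]$, and let $K$ and $p$ be sufficiently large. For every $s\le p$ and every estimator $\check\beta$, some distribution with at most $s$ signals satisfies Conditions (1)–(5) for every $q$ and has*
$$P\left[\|\check\beta-\beta_*\|^2\ge c\min\{1,s\log(ep/s)/n\}\right]\ge1/2 .$$

The second example shows that the original procedure does not satisfy Theorem 5. That procedure starts from the intercept. It adds the best variable while the average log-likelihood rises by at least $(\log n+2\eta_1\log p)/(2n)$, and afterwards only deletes variables.

**Example 2.** Let $s$ and $h$ be even. Take the following independent variables: a random sign $U$; a symmetric $V\in\{-1,0,1\}$ with $P(V\ne0)=1/h$; and vectors $\alpha\in\{-1,1\}^s$ and $\alpha'\in\{-1,1\}^h$, each uniform subject to having sum zero. Define signals and decoys by
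$$X_j=\alpha_j+U/\sqrt s\quad(j\le s),\qquad W_j=\alpha'_j+U/\sqrt h+V\quad(j\le h).$$
The other predictors are an intercept and independent random signs. The response is logistic, with coefficient $\theta/\sqrt s$ on each signal and zero elsewhere, where $0<\theta\le1$.

Here $\mathbf X^{\mathrm T}\beta_*=\theta U$ and $\|\mathbf X\|_\infty\le3$. Unit contrasts within the two blocks have variances $s/(s-1)$ and $h/(h-1)$. The normalized block sums are $U$ and $U+\sqrt hV$, whose covariance matrix has eigenvalues $(3\pm\sqrt5)/2$. All eigenvalues of $E(\mathbf X\mathbf X^{\mathrm T})$ therefore lie in $[1/3,3]$, and Conditions (1)–(5) hold with an absolute $K$.

**Theorem 7.** *Fix $\eta_1>1$. Suppose that $s$ is even, $\log n=o(\log p)$, $s\log p=o(n)$ and $n=o(s^2\log p)$. There are a constant $\theta>0$ and a sequence $h$ such that, in Example 2, the original STEPWISE selects no signal with probability tending to one. Its estimation error is then at least $\theta$.*

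On the same data, Theorem 5 shows that anchored STEPWISE is consistent and makes $o_p(s)$ selection errors. Example 2 lies outside Condition (1) of [3], so there is no conflict with that paper.

## 5. Discussion

For GLMs satisfying Conditions (1)–(5), with $q$ a large multiple of $s$ and $p\ge n$, uniformly consistent estimation is possible exactly when $s\log(ep/s)=o(n)$. Anchored STEPWISE attains the minimax rate throughout this range.

The guarantee concerns a modified procedure, and Theorem 7 shows that some modification is needed. Its tuning uses the interval $I$ and the constant $K$, and we have made no attempt to optimize the constants or study them numerically.

Two questions remain. First, the signal strength in Theorem 5(c) is not claimed to be optimal. Second, we do not know whether anchoring can be dispensed with in the normal model when $n\asymp s\log(ep/s)$.

## Appendix A. Proofs of Main Theorems

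We have $K^{-1}\le\tilde b''\le K$ on $\mathbb R$. Hence $Q$ is $\tau$-strongly convex, and its second derivative along each coordinate is at most $H$.

**Proof of Theorem 1.** Let $S=S_t$ and $r=|\mathcal M\setminus S|$. The case $r=0$ is immediate. Otherwise, let $S=F_0\subset\dots\subset F_r$ be the start of the forward path from $S$, and put $G_i=Q_{F_i}-Q(\beta_*)$.

The gradient $g$ at the fit on $F_i$ vanishes on $F_i$. Strong convexity gives
$$-G_i\ge\sum_{j\in\mathcal M\setminus F_i}\left(g_j\beta_{*j}+\frac\tau2\beta_{*j}^2\right)\ge-\frac{r\|g\|_\infty^2}{2\tau}.$$
A step along one coordinate gives $G_i-G_{i+1}\ge\|g\|_\infty^2/(2H)$. Thus
$$G_r\le G_i\le(Hr/\tau)(G_i-G_{i+1}),\qquad i<r.$$
Averaging over $i$ yields $G_r\le(H/\tau)(G_0-G_r)$, and so $G_0\le(2H/\tau)(G_0-G_r)$.

The forward stage did not change $S$, so
$$G_0-G_r\le\frac{2\eta}{n_t}\sum_{k=|S|+1}^{|S|+r}L_k .$$
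Since $L_k$ decreases and $|S|+r\ge s$, the sum is at most $(r/s)\sum_{k\le s}L_k\le r(L+1)\le2rL$. The claim follows. □

**Proof of Theorem 2.** For $j\in S_t$, the backward stopping rule and the first order condition give
$$\eta L_{|S_t|}/n_t\le Q_{S_t\setminus\{j\}}-Q_{S_t}\le H\tilde\beta_{tj}^2/2 .$$
Sum over $j\in S_t\setminus\mathcal M$ and use $|S_t|\le s+f$. The display also shows that $S_t$ is exactly the support of $\tilde\beta_t$. □

**Proof of Theorem 3.** Condition on the first $n_{t-1}$ observations, so that $d$ is fixed. By homogeneity, take $\|d\|=1$. Let $\mathbb E'$ denote the average over the other $m'\ge m/3$ observations of the round, and let $\Sigma=E(\mathbf X\mathbf X^{\mathrm T})$.

By Lemma A1, every $v\in\mathbb R^p$ satisfies
$$d^{\mathrm T}v\le\sqrt K\|\Sigma^{1/2}v\|+K^{3/2}q^{-1/2}\|v\|_1 .$$
The right side is the support function of the compact convex set
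$$\{\Sigma^{1/2}u+z:\ \|u\|\le\sqrt K,\ \|z\|_\infty\le K^{3/2}q^{-1/2}\}.$$
Hence $d=\Sigma^{1/2}u+z$ for some such $u$ and $z$. Using the pseudoinverse, put $g=\mathbf X^{\mathrm T}(\Sigma^{1/2})^+u$. Then $d=E(g\mathbf X)+z$ and $Eg^2\le K$.

Let $\bar g=g\,1\{g^2\le m'/L\}$. Then $d=E(\bar g\mathbf X)+z'$, where
$$\|z'\|_\infty\le K^{3/2}q^{-1/2}+K^2\sqrt{L/m'} .$$
Since $L\bar g^2/m'\in[0,1]$, we have $E\exp(L\,\mathbb E'\bar g^2)\le e^{(e-1)KL}$. Therefore $\mathbb E'\bar g^2\le4K$, except with probability at most $e^{-2L}$.

Put $\zeta=(\mathbb E'-E)(\bar g\mathbf X)$. Lemma A2 applies with sample size $m'$, $B=K^2$ and $k=s$. By Markov's inequality, except with probability at most $e^{-2L}$,
$$\|\zeta_J\|\le C\sqrt{(|J|L+s)/m'}\quad\text{for all }J.$$
Finally,
$$d^{\mathrm T}v=\mathbb E'(\bar g\,\mathbf X^{\mathrm T}v)-\zeta^{\mathrm T}v+z'^{\mathrm T}v .$$
The first term is at most $\sqrt{12K}\|v\|_m$ by Cauchy–Schwarz. For the others, use the preceding bounds and $\|v\|_1\le\sqrt k\|v\|$. □

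**Proof of Theorem 4.** Set $\tau_0=2^{-\gamma-2}/(32C_0^2K)$ and take $\eta_0\ge2$. Let $t_0$ be the first index with $s\lambda_t\le1$. Since $s\lambda_0>1$ and $\lambda_{t-1}\le2\lambda_t$, we have $t_0\ge1$ and $s\lambda_{t_0}>1/2$.

For $t\ge t_0$ we have $n_t\ge2sL$, so there are at most $1+\log_2(n/s)\le CL$ such rounds. The conclusions of Theorem 3 and Lemma A3 hold in all of them, except with probability at most
$$CL\{e^{-2L}+p^{-1/2}\log^2(ep)\}\le C(s/p)^{1/3}.$$
We work on this event. Fix $t\ge t_0$ and drop the index. Write $m=n_t$, $v=\tilde\beta_t-\beta_*$, $d=a_{t-1}-\beta_*$, $f=|S_t\setminus\mathcal M|$ and $r=|\mathcal M\setminus S_t|$.

*Step 1: a basic inequality.* By Condition (1), $\tilde b'(\mathbf X^{\mathrm T}\beta_*)=\mu(\mathbf X^{\mathrm T}\beta_*)$. Taylor's theorem and Theorem 1 give
$$\frac{\|v\|_m^2}{2K}+\frac\tau2\|v\|^2\le\tau d^{\mathrm T}v+\xi^{\mathrm T}v+\frac{8H\lambda r}\tau .\tag{A1}$$

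Let $A=128H/\tau^2$. At most $\|v\|^2/(A\lambda)$ missed signals have $\beta_{*j}^2>A\lambda$. At most $A^\gamma w(\lambda)$ signals have $\beta_{*j}^2\le A\lambda$. The last term of (A1) is therefore at most
$$\tau\|v\|^2/16+8HA^\gamma\lambda w(\lambda)/\tau .$$

By Lemma A3 and Theorem 2, $\xi^{\mathrm T}v\le\nu(\|v\|+\|v\|_m)$, where
$$\nu^2\le2\|\xi_{\mathcal M}\|^2+Cs/m+C\|v\|^2/\eta .$$
Moreover,
$$\nu(\|v\|+\|v\|_m)\le\frac\tau{16}\|v\|^2+\frac{\|v\|_m^2}{4K}+\frac{5K}\tau\nu^2 .$$
Take $\eta_0$ so large that the multiple of $\|v\|^2$ arising from the last term is at most $\tau/8$. Then (A1) gives
$$\frac{\|v\|_m^2}{K\tau}+\|v\|^2\le4d^{\mathrm T}v+D_1\Delta,\tag{A2}$$
where $D_1=D_1(K,\gamma,\tau)$ does not depend on $\eta$. For large $\eta_0$, Lemma A3 also gives $\Delta\le3s\lambda$.

*Step 2: the model size.* Put $D=\max(8K^2,24D_1)$ and assume that
$$\|d\|^2\le Ds\lambda .\tag{A3}$$
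By (A2) and Cauchy–Schwarz,
$$\|v\|^2\le16\|d\|^2+2D_1\Delta\le17Ds\lambda .$$
Theorem 2 now gives $fL_{s+f}\le9HDsL$. With $x=(s+f)/s$, we have
$$L=L_{s+f}+\log x\le(1+\log x)L_{s+f}.\tag{A4}$$
Hence $(x-1)/(1+\log x)\le9HD$. It follows that $s+f\le D_2s$ for some $D_2=D_2(K,\gamma,\tau)$.

*Step 3: contraction.* Take $\eta_0$ and $C_1$ at least $4D_2/\tau$. Since $sL/m\le1/\eta$, the choice $k=s+f$ satisfies $\sqrt{kL/m}+\sqrt{k/q}\le\sqrt\tau$. Theorem 3 gives
$$4d^{\mathrm T}v\le4C_0\|d\|(\|v\|_m+\sqrt\tau\|v\|)\le16C_0^2K\tau\|d\|^2+\frac12\left(\frac{\|v\|_m^2}{K\tau}+\|v\|^2\right).$$
Substituting in (A2),
$$\|v\|^2\le2^{-\gamma-2}\|d\|^2+2D_1\Delta\le Ds\lambda/2 .$$

*Step 4: induction.* At $t_0$, (A3) holds because $\|d\|^2\le4K^2$ and $s\lambda_{t_0}>1/2$. Projection onto the ball does not increase the distance to $\beta_*$. Thus, for $t<T$,
$$\|a_t-\beta_*\|^2\le Ds\lambda_t/2\le Ds\lambda_{t+1},$$
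which is (A3) for the next round. Take $C_2=\max(D,D_2)$. □

**Proof of Theorem 5.** The bounds (3) follow from (2) with $t=T$.

For (4), note that at least $s/2$ signals satisfy $\beta_{*j}^2\le2K^2/s\le4K^2\lambda_{t_0}$. Hence $\Delta_{t_0}\ge(4K^2)^{-\gamma}/4$. The initial squared error, which is at most $4K^2$, is therefore bounded by a constant times $\Delta_{t_0}$. With $v=\tilde\beta_T-\beta_*$, iteration of (1) gives
$$\|v\|^2\le C'\sum_{t=t_0}^T2^{-(\gamma+2)(T-t)}\Delta_t .$$
Here and below, $C'$ depends on $(K,\gamma,\tau,\eta)$.

Since $\lambda_t\le2^{T-t}\eta L/n$,
$$\lambda_tw(\lambda_t)\le(2^{T-t}\eta)^{\gamma+1}\frac Ln\,w(L/n).$$
Define
$$Z=\frac n{6K^4s}\sum_{t=1}^T4^{t-T}\left(\|\xi^{(t)}_{\mathcal M}\|^2+\frac s{n_t}\right).$$
Then $EZ\le1$, because $E\|\xi^{(t)}_{\mathcal M}\|^2\le2K^4s/n_t$. Summing the geometric series gives
$$n\|v\|^2\le C'\{sZ+Lw(L/n)\}.$$

By Theorem 2, (2) and (A4), $|\hat{\mathcal M}\setminus\mathcal M|\le C'n\|v\|^2/L$. Splitting the missed signals at $\beta_{*j}^2=L/n$ gives
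$$|\mathcal M\setminus\hat{\mathcal M}|\le w(L/n)+n\|v\|^2/L .$$
As $\|\hat\beta-\beta_*\|\le\|v\|$, this proves (4).

If $sL=o(n)$, then $s/p\to0$ and $L\to\infty$. Parts (a) and (b) follow from (4) and $w(L/n)\le s\{L/(n\beta_{\min}^2)\}^\gamma$. Part (c) follows from (3), since a missed signal forces $\|\hat\beta-\beta_*\|\ge\beta_{\min}$. □

**Proof of Theorem 6.** We use the standard Fano argument. Replacing $s$ by $\lfloor p/4\rfloor$ if necessary changes $sL_s$ by a bounded factor, so assume $s\le p/4$. By Lemma 4.10 of [21], there are $N$ sets of size $s$ whose pairwise symmetric differences have size at least $s/2$, with $\log N\ge0.2s\log(p/s)$.

Use these sets in Example 1, with $\delta^2=c_1\min(1,sL/n)$ and $c_1$ small. The parameters have squared distances at least $\delta^2/2$. By Chebyshev's inequality, the conditioning removes probability at most $\delta^2$. On the full cube, $E(\mathbf X^{\mathrm T}v)^4\le3\|v\|^4$. Cauchy–Schwarz then shows that the conditioned law has
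$$E(\mathbf X^{\mathrm T}v)^2\ge(1-\sqrt3\delta)\|v\|^2 .$$
Thus Conditions (1)–(5) hold.

Take as reference the law with uniform predictors and zero coefficients. The Kullback–Leibler divergence of one observation from it is at most
$$-\log(1-\delta^2)+\frac{K\delta^2}{2(1-\delta^2)}\le(2+K)\delta^2 .$$
By Fano's inequality, every test among the $N$ laws has maximal error probability at least $1-\{n(2+K)\delta^2+\log2\}/\log N$. This exceeds $1/2$ for small $c_1$ and large $p$. Applying it to the parameter nearest to $\check\beta$ proves the claim. □

**Proof of Theorem 7.** Choose even $h=o(s)$ with $hs\log p/n\to\infty$. The assumptions force $s\to\infty$. Let $R$ be the average negative log-likelihood and $R_F$ its infimum over a model $F$.

Run the original forward stage on the non-signal predictors only, breaking ties by index. Call its models $F_0,F_1,\dots$. This run is independent of the vectors $\alpha$ in the sample. The statements below hold with probability tending to one.

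*Step 1: length of the run.* Given the predictors, a model $F$ with $l$ coefficients satisfies
$$E\exp[n\{R(\beta_*)-R_F\}]=\sum_y\sup_\beta P_\beta(y)\le(n+1)^l;$$
see [22] for bounds of this kind. To check it, generate the labels as $1\{\mathbf X_i^{\mathrm T}\beta>\omega_i\}$, with independent logistic $\omega_i$. The supremum is at most the probability that some $\beta$ produces $y$. For each $\omega$, these $n$ affine halfspaces in $\mathbb R^l$ produce at most $(n+1)^l$ patterns.

By Markov's inequality and a union bound, every model consisting of the intercept and $k$ predictors has
$$n\{R(\beta_*)-R_F\}\le k\log p+2(k+1)\log(n+1).$$
Also $\log2-R(\beta_*)\le\theta^2$ by the law of large numbers, since its mean is at most $\theta^2/8$. After $k$ accepted steps, therefore,
$$k(\eta_1-1)\log p\le n\theta^2+2(k+1)\log(n+1).$$
Let $\varepsilon$ be a small absolute constant and set $\theta^2=\min\{1,\varepsilon(\eta_1-1)/2\}$. Then the run has at most $k_0=\varepsilon n/\log p$ steps.

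*Step 2: regularity of the fits.* Let $\mathcal G$ contain all linear combinations of $1$, $U$ and at most $k_0$ non-signal predictors. For $g\in\mathcal G$ and $j\le s$, consider the events
$$\{\alpha_jg\ge0\},\quad\{|g|>20\},\quad\{(2Y-1)g<-20\},\quad\{(2Y-1)g<0\}.$$
Their shatter coefficient is at most $\Pi=(np)^{Ck_0}$. By the Vapnik–Chervonenkis inequality ([23], Theorem 12.5), all their sample frequencies are within $0.01$ of their probabilities, except with probability $8\Pi e^{-n/320000}$. This tends to zero for small $\varepsilon$.

Every nonzero $g$ in the span of $F_k$ has $P(g\ne0)\ge1/4$. If $g$ involves an independent sign, flip that sign. If it has unequal coefficients on two decoys, exchange their entries of $\alpha'$, which differ with probability at least $1/2$. Otherwise $g=c_0+c_1(U+\sqrt hV)$, and the claim is immediate.

Each label has conditional probability at least $1/4$. Hence every such $g$ strictly misclassifies a sample point, and the maximum likelihood fit $g_k$ on $F_k$ exists. Since $R(g_k)\le\log2$, the frequency of $(2Y-1)g_k<-20$ is at most $0.035$. The frequency of $|g_k|>20$ is then at most $4(0.045)+0.01=0.19$.

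*Step 3: the gain from a signal.* Put $e_k=Y-\mu(g_k)$ and $u_k=\mathbb E_n(e_kU)$. By independence and Hoeffding's inequality, $|\mathbb E_n(e_k\alpha_j)|\le3\sqrt{\log n/n}$ for all $k$ and all $j\le s$. Hence
$$x:=|\mathbb E_n(e_kX_j)|\le3\sqrt{\log n/n}+|u_k|/\sqrt s=o(1).$$

For $g$ in the span of $F_k$ and $z\ne0$, write $g+zX_j=z(\alpha_j+g')$ with $g'\in\mathcal G$. Since $P(\alpha_jg'\ge0)\ge1/2$, a fraction at least $0.49-0.19$ of the sample has both $|g_k|\le20$ and $|g+zX_j|\ge|z|$. The score equations and convexity give
$$R(g_k+g+zX_j)-R(g_k)\ge-|z|x+c\min(z^2,|z|).$$
Adding a signal therefore gains at most $x^2/(4c)\le C(\log n/n+u_k^2/s)$.

*Step 4: a decoy gains more.* Suppose that the gain from a signal reaches the acceptance threshold. Since $\log n=o(\log p)$, this gain is at most $2Cu_k^2/s$, and $hu_k^2\ge hs\log p/(2Cn)\ge16$.

We have $\sum_jW_j=\sqrt hU+hV$, and $\mathbb E_n|V|\le2/h$ because $n/h\to\infty$. Therefore
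$$\Big|\sum_{j\le h}\mathbb E_n(e_kW_j)\Big|\ge\sqrt h|u_k|-2\ge\sqrt h|u_k|/2 .$$
Some decoy thus has score at least $|u_k|/(2\sqrt h)$ in absolute value. By the score equations it lies outside $F_k$. Coordinate curvature is at most $9/4$, so this decoy gains at least $u_k^2/(18h)$. As $h=o(s)$, it beats the signal.

The unrestricted forward stage consequently follows the restricted run and accepts no signal. The backward stage cannot add one. □

### Additional Lemmas and Proofs

The first lemma is a form of Oliveira's transfer principle [24], proved by Maurey's sampling argument.

**Lemma A1.** *For every $v\in\mathbb R^p$, $K^{-1}\|v\|^2\le v^{\mathrm T}\Sigma v+K^2\|v\|_1^2/q$.*

**Proof.** For $v\ne0$, draw $j$ with probability $|v_j|/\|v\|_1$, and multiply the $j$th unit vector by $\|v\|_1\operatorname{sign}(v_j)$. Let $\bar v$ average $q$ independent copies. It has mean $v$ and at most $q$ nonzero entries. By Conditions (5) and (2),
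$$K^{-1}\|v\|^2\le K^{-1}E\|\bar v\|^2\le E(\bar v^{\mathrm T}\Sigma\bar v)\le v^{\mathrm T}\Sigma v+K^2\|v\|_1^2/q .\qquad\square$$

**Lemma A2.** *Let $1\le k\le p$. Suppose that $\mathbf V_1,\dots,\mathbf V_m\in\mathbb R^p$ are independent and $E|V_{ij}|^l\le l!B^l(m/L_k)^{l/2-1}$ for all integers $l\ge2$. Put $\zeta=m^{-1}\sum_i(\mathbf V_i-E\mathbf V_i)$. There is a random variable $\Gamma\ge0$ such that*
$$\|\zeta_J\|\le8B\sqrt{|J|L_k/m}+\sqrt\Gamma\quad\text{for all }J,\qquad E\Gamma\le3B^2ke^{-2L_k}/m .$$

**Proof.** Let $u=\sqrt{mL_k}/(2B)$. Expanding the exponential gives
$$\log Ee^{\pm u\zeta_j}\le L_k\sum_{l\ge2}2^{-l}\le L_k .$$
Since $x_+^2\le e^x$, it follows that $E(u|\zeta_j|-4L_k)_+^2\le2e^{-3L_k}$. Take $\Gamma=\sum_j(|\zeta_j|-4L_k/u)_+^2$, and use the triangle inequality and $pe^{-L_k}=k/e$. □

**Lemma A3.** *Let $L\le m\le n$ and $\xi=\mathbb E_m(\epsilon\mathbf X)$. With probability at least $1-e^{-2L}-Cp^{-1/2}\log^2(ep)$, we have $\|\xi_{\mathcal M}\|^2\le CsL/m$ and*
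$$\xi^{\mathrm T}v\le\left\{\|\xi_{\mathcal M}\|+C\sqrt{(s+fL_{s+f})/m}\right\}(\|v\|+\|v\|_m)$$
*for all $v$, where $f$ is the number of nonzero entries of $v$ outside $\mathc M$.*

**Proof.** Condition on the predictors. Lemma A2 applies to $\xi$ with $B=K^2$ and any $k\ge s$. Taking $k=s$ gives $\|\xi_J\|\le C\sqrt{(|J|L+s)/m}$ for all $J$, except with probability at most $e^{-2L}$. This proves the first claim. It also proves the second for $f\le\sqrt{ps}$, since then $L_{s+f}\ge L/4$.

For larger $f$, let $k>\sqrt{ps}$ range over the values $\min(2^i,p)$. Define
$$N_k=\max\{\xi^{\mathrm T}v:\ v\text{ has at most }k\text{ nonzero entries},\ \|v\|+\|v\|_m\le1\}.$$
Lemma A2 gives $EN_k\le C\sqrt{kL_k/m}$.

Let $N_k^{(i)}$ result from replacing $\epsilon_i$ by a conditionally independent copy $\epsilon_i'$. If $v$ attains $N_k$, then $N_k-N_k^{(i)}\le(\epsilon_i-\epsilon_i')\mathbf X_i^{\mathrm T}v/m$. The Efron–Stein inequality and Condition (3) give
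$$\operatorname{Var}N_k\le E\sum_i(N_k-N_k^{(i)})_+^2\le\frac{E\max_i(\epsilon_i-\epsilon_i')^2}m\le\frac{C\log^2(ep)}m .$$
By Chebyshev's inequality, $N_k\le C\sqrt{kL_k/m}$ for all these $k$, except with probability at most
$$C\log^2(ep)\sum_kk^{-1}\le Cp^{-1/2}\log^2(ep).$$
Given $f>\sqrt{ps}$, take the smallest such $k\ge s+f$. Then $k\le4f$ and $L_k\le L_{s+f}$, which completes the proof. □
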